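# Functional Roles and the Limits of Exact Learning DL-Lite Ontologies from Data Retrieval Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** DL-Lite TBoxes with role inclusions and $\mathcal{ELI}$ concepts on the right-hand side of inclusions are polynomially learnable from data retrieval examples. We determine how far this extends to functional roles, under the usual restriction that these have no proper subroles. Learners are deterministic and pose membership and equivalence queries, with hypotheses in the DL-Lite dialect under consideration. We show that (i) with two functional role names, queries of exponential total size are necessary, and (ii) with one, learning is possible in polynomial time. In general, the cost of learning is governed, up to a polynomial, by the number of reduced words of functional roles up to the functional depth of the target. We also show that (iii) a single functionality assertion destroys polynomial learnability of the Horn extension. All three results hold for learning from subsumptions as well.

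## 1 Introduction

An ontology is often written by an engineer who has to extract the relevant knowledge from a domain expert. Konev, Ozaki and Wolter [6] model this exchange in Angluin's framework of exact learning [1]. The engineer knows the vocabulary and may ask two kinds of questions:

- whether an individual is a certain answer to an instance query over given data and the target ontology;
- whether a hypothesis is equivalent to the target. If it is not, she receives data, a query and an individual on which the two differ.

They show that DL-Lite$^\exists_\mathcal{R}$, which has role inclusions and nested existential restrictions on the right-hand side of concept inclusions, is polynomially learnable in this model, and that $\mathcal{EL}$ is not.

Role inclusions are one of the two standard additions to the core of DL-Lite. The other is functionality [3, 2]. The positive proof in [6] shrinks the data in a counterexample to a single assertion, and functionality breaks this step. If $f$ is functional and $A\sqsubseteq\exists f.B$, then $B(b)$ follows from $\{A(a),f(a,b)\}$ but from neither assertion alone. The negative proof in [6] does not apply either, since it needs conjunctions and qualified existential restrictions on the left. We settle what happens in between, assuming throughout that functional roles have no proper subroles.

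- With two functional role names, every learner using DL-Lite hypotheses needs queries of total size $2^{\Omega(n)}$ for some targets of size $O(n)$. The targets have no role inclusions, and the counterexamples have size $O(n)$ (Theorem 2).
- With one functional role name, TBoxes are learnable in polynomial time. For arbitrary targets, the time is polynomial in the usual parameters and in the number $\gamma$ of reduced functional words up to the functional depth of the target (Theorem 1). Our lower bound is $\Omega(\gamma^{1/6}/\log\gamma)$, so this dependence is optimal up to a polynomial.
- If conjunctions are admitted on the left in targets and hypotheses, one functionality assertion rules out polynomial learnability, already at role depth three (Theorem 3).

The last result limits the Horn extension, whose learnability without functionality was conjectured in [6]. Konev, Lutz, Ozaki and Wolter [5] proved it polynomial query learnable from subsumptions. Other query languages are studied in [7], and [8] is a survey. To our knowledge, the closest work on functionality is by Funk, Jung and Lutz [4]. They show that $\mathcal{ELI}$ *queries* cannot be learned from membership queries alone under a *known* DL-Lite ontology with functional roles. Here the ontology is unknown and equivalence queries are available.

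We reuse several ideas. Saturating and merging counterexamples, and concealing a word in a full tree, come from [5]. Making overly informative data entail everything comes from [6]. The adversary strategy is Angluin's, and the automaton for non-squares in Section 4 is folklore. Full proofs are given in the appendix.

## 2 Preliminaries

A *role* is a role name $r$ or its inverse $r^-$, where $(r^-)^-=r$. $\mathcal{ELI}$ *concepts* are built from $\top$ and concept names using $\sqcap$ and $\exists R.C$. A *basic concept* is a concept name or $\exists R.\top$. A DL-Lite$^\exists_{\mathcal{RF}}$ *TBox* $\mathcal T$ is a finite set of *axioms* of three kinds:

- concept inclusions (CIs) $B\sqsubseteq C$, with $B$ basic and $C$ an $\mathcal{ELI}$ concept;
- role inclusions (RIs) $R\sqsubseteq S$;
- assertions $\mathsf{func}(R)$, stating that $R$ is a partial function.

If $\mathsf{func}(R)\in\mathcal T$, we call $R$ *functional* and require that neither $R$ nor $R^-$ is the right-hand side of an RI (cf. [2]). As in [4], functional roles may occur anywhere in CIs. A role name counts as a *functional role name* if it or its inverse is functional. *Horn* TBoxes also admit non-empty conjunctions of basic concepts on the left of CIs. The semantics is standard, with unique names. Sizes $|\cdot|$ are string lengths, with names of length one.

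For a word $\tau=R_1\cdots R_m$ of roles, put $\exists\tau.C=\exists R_1.\cdots\exists R_m.C$ and $\tau^-=R_m^-\cdots R_1^-$. The word is *functional* if all its letters are, and *reduced* if it has no factor $RR^-$.

We view concepts as labelled trees, in which an $R$-edge read backwards is an $R^-$-edge. A tree is *folded* if no node has two $R$-neighbours for a functional $R$. Identifying such neighbours preserves equivalence under $\mathcal T$, so we assume in proofs that right-hand sides are folded. The *functional depth* $d(\mathcal T)$ is the greatest length of a path of functional roles starting at the root of a right-hand side. Let $\gamma(\mathcal T)$ be the number of reduced functional words of length at most $d(\mathcal T)$.

An *ABox* $\mathcal A$ is a finite non-empty set of assertions $A(a)$ and $R(a,b)$, with individuals $\mathsf{Ind}(\mathcal A)$. A *data retrieval example* is a pair $x=(\mathcal A,C(a))$ with $C$ an $\mathcal{ELI}$ concept and $a\in\mathsf{Ind}(\mathcal A)$. We write $\mathcal T\models x$ for $(\mathcal T,\mathcal A)\models C(a)$. Two TBoxes *agree* on an example or axiom if both or neither entail it.

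A *learner* is a deterministic algorithm that receives the signature $\Sigma$ of a target $\mathcal T$ and must halt with an equivalent TBox. A *membership query* asks whether $\mathcal T\models x$. An *equivalence query* presents a TBox $\mathcal H$ and is answered by 'yes' or by an example on which $\mathcal H$ and $\mathcal T$ disagree. Queries may use names outside $\Sigma$, and each has size at least one.

*Polynomial time* learning means that, at every moment, the time spent is polynomial in $|\mathcal T|$ and the size of the largest counterexample received so far. *Polynomial query* learning bounds only the total size of the queries in this way. In learning *from subsumptions*, the examples are the axioms of the language.

Let $\mathcal A_N$ be the folded tree of a concept $N$, read as an ABox with root $\rho$. With each axiom $\alpha$ we associate an example $x_\alpha$, using a concept name $Z$ that occurs in none of the TBoxes at hand:

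| $\alpha$ | $x_\alpha$ |
|---|---|
| $\beta\sqsubseteq C$, repeated conjuncts of $\beta$ removed | $(\mathcal A_\beta,\,C(\rho))$ |
| $R\sqsubseteq S$ | $(\{R(a,b),Z(b)\},\,\exists S.Z(a))$ |
| $\mathsf{func}(R)$ | $(\{R(a,b),R(a,c),Z(b)\},\,Z(c))$ |

**Lemma 1.** *For every Horn TBox $\mathcal T$, we have $\mathcal T\models\alpha$ iff $\mathcal T\models x_\alpha$. If $\mathcal A_N$ is non-empty, then $\mathcal T\models N\sqsubseteq C$ iff $(\mathcal T,\mathcal A_N)\models C(\rho)$.*

## 3 Polynomial Time Learnability

Let $\mathcal T$ be a DL-Lite$^\exists_{\mathcal{RF}}$ target. By Lemma 1, its entailed RIs and its functional roles can be found with $O(|\Sigma|^2)$ membership queries.

For functional $\tau$, the CI $B\sqsubseteq\exists\tau.C$ implies $\exists\tau^-.B\sqsubseteq C$. Our algorithm treats the concepts $\exists\tau^-.B$ as additional labels. Fix a bound $d$. A *trigger* is a concept $N=\exists\tau^-.B$ such that $B$ is a basic concept over $\Sigma$, $\tau$ is a reduced functional word of length at most $d$, and $\mathcal T\models B\sqsubseteq\exists\tau.\top$. The set $\Gamma$ of triggers contains all basic concepts over $\Sigma$ and is closed under replacing $\tau$ by a prefix.

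For such an $N$, we write $[N\sqsubseteq C]$ for the CI $B\sqsubseteq\exists\tau.C$. Let $\mathcal H_0$ consist of the entailed RIs between distinct roles, the functionality assertions, and all $[N\sqsubseteq N']$ with $N,N'\in\Gamma$ and $\mathcal T\models N\sqsubseteq N'$.

A *pattern* is a finite rooted tree whose edges carry roles and whose nodes carry sets of concept names and triggers. It denotes an $\mathcal{ELI}$ concept. A *branch* at a node $u$ is a pattern $\exists R.D$, where $D$ is the subtree at an $R$-child of $u$. To *saturate* a pattern $C$ for $(\mathcal A,a)$, apply the following operations for as long as one of them changes $C$ and preserves $(\mathcal T,\mathcal A)\models C(a)$:

1. add a trigger to the label of a node;
2. replace the role of an edge by a strictly more specific role;
3. identify two neighbours of a node that are reached from it by equivalent roles.

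Given the RIs, each operation yields a pattern that implies the previous one. A pair $(N,K)$ is *selected* from a saturated pattern if $K$ is a branch at a node whose label contains the trigger $N$, and $\mathcal T\models N\sqsubseteq K$. All these conditions are decided by membership queries.

**Algorithm 1.** Find the RIs and the functional roles. Then run the following *stage* for $m=1,2,\dots$

1. Take the largest $d\le m$ for which there are at most $m$ reduced functional words of length at most $d$. Compute $\Gamma$ and $\mathcal H_0$.
2. For each $N\in\Gamma$, let $C_N$ be $\top$ saturated for $(\mathcal A_N,\rho)$.
3. Repeat the following *round* $|\Gamma|(2m+2)+1$ times.
   - Pose the equivalence query $\mathcal H=\mathcal H_0\cup\{[N\sqsubseteq C_N]\mid N\in\Gamma\}$. On 'yes', return $\mathcal H$.
   - Given a counterexample $(\mathcal A,C(a))$, saturate $C$ for $(\mathcal A,a)$.
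   - For each pair $(N,K)$ selected from $C$, replace $C_N$ by $C_N\sqcap K$.
   - Saturate every $C_N$ for $(\mathcal A_N,\rho)$.

For example, let $\mathcal T=\{\mathsf{func}(f),\,A\sqsubseteq\exists r.\exists f^-.B,\,B\sqsubseteq\exists f.\exists s.\top\}$ and $d=1$. The last CI is already in $\mathcal H_0$. Saturating the counterexample $(\{A(a)\},\exists r.\exists s.\top(a))$ puts the trigger $\exists f^-.B$ on its middle node. The resulting branch is added to $C_A$, and the next hypothesis is correct.

Unlike the DL-Lite algorithms in [5], Algorithm 1 never tests what its hypothesis entails. This allows us to bound its running time.

**Lemma 2.** *Every hypothesis is entailed by $\mathcal T$ and has the same functional roles as $\mathcal T$. The time spent in stage $m$ is always polynomial in $m$, $|\Sigma|$ and the size of the largest counterexample so far.*

**Lemma 3.** *A stage with $d\ge d(\mathcal T)$ receives at most $|\Gamma|(|\mathcal T|+d+2)$ counterexamples.*

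Hence the algorithm stops by stage $\max(|\mathcal T|,\gamma(\mathcal T))$. With at most one functional role name, $\gamma(\mathcal T)\le 2d(\mathcal T)+1$. We obtain:

**Theorem 1.** *DL-Lite$^\exists_{\mathcal{RF}}$ TBoxes $\mathcal T$ are learnable from data retrieval examples in time polynomial in $|\mathcal T|$, $\gamma(\mathcal T)$ and the size of the largest counterexample so far. Those with at most one functional role name are polynomial time learnable.*

The theorem also holds for subsumptions. There every counterexample is a CI $B\sqsubseteq C$, saturating it takes queries $B\sqsubseteq C'$, and $N\sqsubseteq K$ can be asked as $[N\sqsubseteq K]$.

## 4 Limits of Polynomial Time Learnability

Both lower bounds use targets that behave as if they contained

$$A\sqsubseteq P,\qquad P\sqsubseteq X\sqcap\exists r.P\sqcap\exists s.P.\tag{1}$$

Here $P$ is an extra symbol that we use only in the analysis. It never occurs in examples or hypotheses. In each target, its part is played by a concept $P_\sigma$ that depends on a secret $\sigma$. We arrange that small examples reveal almost nothing about $\sigma$, and that no small hypothesis reproduces the effect of (1). The following lemma turns these two facts into a lower bound.

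**Lemma 4.** *Let $\mathcal L$ be a class of Horn TBoxes, $\mathcal G$ a Horn TBox that may use $P$, and $\kappa\ge4\ell^2\ge4$. Let $(\mathcal T_\sigma)$ be a finite non-empty family of TBoxes in $\mathcal L$ with a common signature and of size below $\kappa$. Assume that*

1. *on each example $x$, at most a fraction $|x|^2/\kappa$ of the $\mathcal T_\sigma$ disagree with $\mathcal G$;*
2. *each $\mathcal H\in\mathcal L$ with $|\mathcal H|<\kappa$ disagrees with $\mathcal G$ on an axiom $\alpha$ of $\mathcal L$ with $|x_\alpha|\le\ell$.*

*Then every learner for the $\mathcal T_\sigma$ with hypotheses in $\mathcal L$ has a run in which the total size of its queries exceeds $\sqrt\kappa/(2\ell)$ before it receives any counterexample larger than $\ell$. Up to constant factors, the same holds for subsumptions.*

**Two Functional Roles.** Let $\Phi$ be a set of $k\ge2$ role names other than $r,s$. For $\sigma\in\Phi^n$, put $P_\sigma=X\sqcap\exists(\sigma\sigma\sigma)^-.M$ and

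$$\mathcal T_\sigma=\mathcal T_0\cup\{A\sqsubseteq P_\sigma,\quad M\sqsubseteq\exists\sigma\sigma\sigma.(\exists r.P_\sigma\sqcap\exists s.P_\sigma)\}.$$

The common part $\mathcal T_0$ contains $\mathsf{func}(f)$ for every $f\in\Phi$ and three groups of CIs, in which $f,f'$ range over $\Phi$. The first group supplies full trees that conceal the path $\sigma\sigma\sigma$ from both ends:

$$X\sqsubseteq Y_{3n}\sqcap\exists f^-.X,\qquad M\sqsubseteq Y_{3n},\qquad Y_i\sqsubseteq Y_{i-1}\sqcap\exists f.Y_{i-1}\quad(1\le i\le3n).\tag{2}$$

Trees alone do not withstand data retrieval queries. An ABox can encode a deterministic automaton over $\Phi$. By asserting $M$ at its initial state and asking which state gets an $r$-successor, the learner could read off any letter of $\sigma$. The second group prevents this. It runs a *nondeterministic* automaton that accepts when the first two blocks of $n$ letters differ:

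$$\begin{aligned}&M\sqsubseteq L_1,\qquad L_i\sqsubseteq\exists f.L_{i+1}\ \ (1\le i<n),\qquad L_i\sqsubseteq\exists f.V^f_1\ \ (1\le i\le n),\\&V^f_j\sqsubseteq\exists f'.V^f_{j+1}\ \ (1\le j<n),\qquad V^f_n\sqsubseteq\exists f'.U\ \ (f'\ne f).\end{aligned}\tag{3}$$

The third group makes $U$ imply every concept over the signature $\Sigma$ of $\mathcal T_\sigma$:

$$U\sqsubseteq A',\qquad U\sqsubseteq\exists R.U\qquad\text{for all concept names $A'$ and roles $R$ over $\Sigma$.}\tag{4}$$

If two different words $\sigma,\sigma'\in\Phi^n$ lead from $M$ to the same individual, then $\sigma\sigma$ ends where $\sigma'\sigma$ does, which is in $U$. Nothing can be observed from there on. So an ABox needs a separate individual for each secret that it tests.

Let $\mathcal G$ consist of $\mathcal T_0$ and (1).

**Lemma 5.** *On each example $x$, at most $|x|^2$ of the $k^n$ TBoxes $\mathcal T_\sigma$ disagree with $\mathcal G$.*

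A hypothesis may use a secret word of its own, much longer than $\sigma$. The oracle cannot afford an equally long counterexample, since that would raise the learner's budget. The next lemma shows that short counterexamples always suffice.

**Lemma 6.** *Every DL-Lite$^\exists_{\mathcal{RF}}$ TBox $\mathcal H$ with $|\mathcal H|<k^n$ disagrees with $\mathcal G$ on a DL-Lite$^\exists_{\mathcal{RF}}$ axiom of size $O(n\log k)$.*

We have $|\mathcal T_\sigma|=O(k^2n)$, $d(\mathcal T_\sigma)=3n$ and $k^{3n}\le\gamma(\mathcal T_\sigma)\le2k^{3n}$. Lemma 4 with $\kappa=k^n$ gives:

**Theorem 2.** *For $k\ge2$ and sufficiently large $n$, every learner for the $\mathcal T_\sigma$ with DL-Lite$^\exists_{\mathcal{RF}}$ hypotheses can be forced, by counterexamples of size $O(n\log k)$, to pose queries of total size*

$$\Omega\!\left(\frac{k^{n/2}}{n\log k}\right)=\Omega\!\left(\frac{\gamma(\mathcal T_\sigma)^{1/6}}{\log\gamma(\mathcal T_\sigma)}\right).$$

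*In particular, DL-Lite$^\exists_{\mathcal{RF}}$ TBoxes with two functionality assertions and no RIs are not polynomial query learnable with such hypotheses, either from data retrieval examples or from subsumptions.*

**One Functional Role in Horn TBoxes.** With conjunction on the left, the secret can be a matrix $\sigma\in\{0,1\}^{n\times n}$, encoded as $M_\sigma=\sqcap_{i,j}E_{ij}^{\sigma_{ij}}$. We call the names $E^0_{ij},E^1_{ij}$ with $1\le j\le n$ *row $i$*. Put $P_\sigma=X\sqcap\exists f^-.M_\sigma$ and

$$\mathcal T'_\sigma=\mathcal T'_0\cup\{A\sqsubseteq P_\sigma,\quad M_\sigma\sqsubseteq\exists f.(\exists r.P_\sigma\sqcap\exists s.P_\sigma)\}.$$

Here $\mathcal T'_0$ contains $\mathsf{func}(f)$, the CIs (4) for the new signature, and, for $1\le i,j\le n$,

$$W_i\equiv E^0_{ij}\sqcap E^1_{ij},\qquad W_1\sqcap\dots\sqcap W_n\sqsubseteq U,\qquad X\sqsubseteq\exists f^-.(\sqcap_{i'\ne i}W_{i'}).\tag{5}$$

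To satisfy $M_\sigma$ at an individual without deriving $U$, the learner must guess an entire row. To detect $M_\sigma$ next to an instance of $X$, she must guess an entry in every row. Let $\mathcal G'$ consist of $\mathcal T_0'$ and (1).

**Lemma 7.** *On each example $x$, at most a fraction $|x|/2^n$ of the $\mathcal T'_\sigma$ disagree with $\mathcal G'$.*

**Lemma 8.** *Every Horn TBox $\mathcal H$ with $|\mathcal H|<2^n$ disagrees with $\mathcal G'$ on an axiom of size $O(n^2)$.*

Since $|\mathcal T'_\sigma|=O(n^2)$, Lemma 4 with $\kappa=2^n$ gives:

**Theorem 3.** *Horn TBoxes with one functionality assertion, no RIs and role depth three are not polynomial query learnable with Horn hypotheses, either from data retrieval examples or from subsumptions. Targets and counterexamples of size $O(n^2)$ force queries of total size $\Omega(2^{n/2}/n^2)$.*

## 5 Future Work

We do not know whether Theorem 1 extends to functional roles with subroles. Our hard targets use a growing number of concept names, which leaves the case of a fixed signature open. It would also be interesting to determine the best exponent of $\gamma$ and the effect of more expressive hypotheses.

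## A Canonical Models

Let $\mathcal T$ be a Horn TBox. Write $R\le S$ if $R\sqsubseteq S$ follows from its RIs by reflexivity, transitivity and inversion. The restriction on subroles gives:

$(*)$ If $S$ or $S^-$ is functional and $R\le S$, then $R=S$.

We use the standard chase with some bookkeeping. The nodes of the right-hand sides of $\mathcal T$, taken disjointly, are called *tokens*, and $C_y$ is the concept rooted at a token $y$. Let $\mathcal I$ be an ABox or a countable interpretation that satisfies the functionality assertions. Its elements are the *base elements*. To obtain $\mathcal I_{\mathcal T,\mathcal I}$, close the roles of $\mathcal I$ under $\le$ and apply the following rules fairly, each instance once.

1. If $v$ satisfies the left-hand side of a CI, place the root of its right-hand side on $v$.
2. If $y$ is on $v$, add $v$ to the concept names labelling $y$.
3. Suppose $y$ is on $v$ and $z$ is an $R$-child of $y$. If $R$ is functional and $v$ has an $R$-successor $v'$, place $z$ on $v'$. Otherwise create a *child* $v'$ of $v$, add $(v,v')$ to all roles $S\ge R$, and place $z$ on $v'$. In both cases, $v'$ *receives* $z$ from $v$.

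A child created by Rule 3, and its edge, have *type* $R$. Read backwards, the edge has type $R^-$. The child is *functional* if $R$ is.

**Lemma 9.** *$\mathcal I_{\mathcal T,\mathcal I}$ is a model of $\mathcal T$. Every homomorphism from $\mathcal I$ to a model of $\mathcal T$ extends to $\mathcal I_{\mathcal T,\mathcal I}$.*

*Proof.* By $(*)$, every step preserves functionality. By induction on $C_y$, an element carrying $y$ satisfies $C_y$, so all CIs hold. Extend a homomorphism step by step, maintaining that the image of an element carrying $y$ satisfies $C_y$. In Rule 3, send a new child to a witness for $\exists R.C_z$. If the rule reuses a successor, its image is that witness by functionality. ❑

Thus $(\mathcal T,\mathcal A)\models C(a)$ iff $a$ satisfies $C$ in $\mathcal I_{\mathcal T,\mathcal A}$, provided $\mathcal A$ satisfies the functionality assertions. Otherwise $(\mathcal T,\mathcal A)$ has no model.

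**Proof of Lemma 1.** The ABox $\mathcal A_N$ satisfies $N$ at $\rho$ and maps homomorphically to every instance of $N$ in a model of $\mathcal T$. Lemma 9 now gives the claims about concepts. The rules add no edges between base elements and no instances of $Z$. Hence $R\sqsubseteq S$ and its example are both entailed exactly when $R\le S$. Finally, if $\mathsf{func}(R)\in\mathcal T$, its example is entailed. If not, the canonical model of that example's ABox refutes both the assertion and the example. ❑

Let $y$ be a token of a CI with left-hand side $\beta$, and let $\tau$ label the path from the root to $y$. Call $y$ *shallow* if $\tau$ is functional, and *deep* otherwise. For shallow $y$, put $N_y=\exists\tau^-.\beta$. In this case $\tau$ is reduced, because the tree is folded.

A child $v'$ of $v$ is *free* if all tokens it receives from $v$ are children of shallow tokens, and *bound* otherwise. For a base element $v$, let $\mathsf{core}(v)$ be the least set that contains the non-functional children of $v$ and is closed under taking bound children.

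**Lemma 10.**

1. *If a shallow token $y$ is placed on $v$, then $v$ satisfies $N_y$ from that moment on. Moreover, $\mathcal T\models\beta\sqsubseteq\exists\tau.C_y$ and $\mathcal T\models N_y\sqsubseteq C_y$.*
2. *All children of base elements and of free functional elements are free.*
3. *$|\mathsf{core}(v)|\le|\mathcal T|$.*

*Proof.* Point 1 follows from the rules and the functionality of $\tau$.

We show by induction that deep tokens are passed only from parent to child. Let $z$ be a deep $S$-child of a token $y$ on $v$. If $S$ is not functional, $z$ goes to a new child. Otherwise $y$ is deep, so $v$ received it from its parent. By $(*)$, the type of $v$ is the role $R$ leading to $y$. Foldedness gives $S\ne R^-$. By $(*)$ again, the parent of $v$ is not an $S$-successor of $v$, and $z$ goes to a child.

So base elements carry no deep token, and neither do free functional elements. This gives Point 2.

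A non-functional child receives just one token from its parent, and a token has at most one $S$-child for functional $S$. By induction, every element therefore carries at most one deep token. Each element of $\mathsf{core}(v)$ carries one, say $z$, and $z$ determines the element. Indeed, if the parent token of $z$ is shallow, the element is the child created for $v$ and $z$. Otherwise it is the child to which $z$ is passed by the core element carrying that parent token. This gives Point 3. ❑

The *cone* of a child $v'$ of $v$ consists of the subtree at $v'$, the edge from $v$, and $v$ itself without its labels.

**Lemma 11.** *Let $v'$ be a child of $v$ of type $R$.*

1. *Suppose $\mathcal J\models\mathcal T$, $(e,e')\in R^{\mathcal J}$, and $e'\in C_z^{\mathcal J}$ for all tokens $z$ that $v'$ receives from $v$. Then the cone maps homomorphically to $\mathcal J$ with $v\mapsto e$ and $v'\mapsto e'$.*
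2. *Suppose $v'$ is free and non-functional, and let $y$ be the shallow token on $v$ that caused its creation. Then $\mathcal T\models C_y\sqsubseteq D$ for every concept $D$ true at $v$ in the cone.*
3. *Suppose $v'$ is non-functional, $\tau$ is functional and $B$ is basic. If $\exists\tau^-.B$ holds at an element of the subtree at $v'$, then it holds there in the cone.*

*Proof.* For Point 1, repeat the proof of Lemma 9 inside the subtree at $v'$. Rule 1 inspects only the labels and incident edges of an element, and these lie in the cone. The only tokens entering the subtree are those that $v'$ receives from $v$.

For Point 2, the only such token is an $R$-child of $y$. So Point 1 applies at every instance of $C_y$ in a model of $\mathcal T$.

For Point 3, a walk reading $\tau^-$ cannot step from $v'$ to $v$, since $R$ would then be functional by $(*)$. ❑

## B Proofs for Polynomial Time Learnability

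**Proof of Lemma 2.** The algorithm maintains $\mathcal T\models N\sqsubseteq C_N$. For a trigger $N=\exists\tau^-.B$ we have $\mathcal T\models B\sqsubseteq\exists\tau.\top$, so $\mathcal T\models N\sqsubseteq D$ implies $\mathcal T\models[N\sqsubseteq D]$. Hence $\mathcal T\models\mathcal H$. The functional roles agree by Lemma 1.

We have $|\Gamma|\le2|\Sigma|m$, and a round adds at most $|C|^2$ nodes to each $C_N$. Saturating a pattern with $p$ nodes takes fewer than $p$ identifications, with at most $p(|\Gamma|+2|\Sigma|)$ other operations in a row. Each operation is found with polynomially many membership queries. ❑

From now on let $d\ge d(\mathcal T)$, so that $N_y\in\Gamma$ for every shallow token $y$ of $\mathcal T$.

**Lemma 12.** *Let $\mathcal I$ be a countable model of $\mathcal H_0$. In $\mathcal I_{\mathcal T,\mathcal I}$, base elements have no functional children and satisfy the same triggers as in $\mathcal I$.*

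*Proof.* We use induction on rule applications. Consider an application to a token $y$ on a base element $e$. The token is shallow, so $e\in N_y^{\mathcal I}$ by Lemma 10 and the induction hypothesis. As $\mathcal I\models\mathcal H_0$, the element $e$ already satisfies in $\mathcal I$ every basic concept implied by $C_y$. So the application gives $e$ neither a new label nor a functional child.

Now suppose that, after an application, a walk witnesses a trigger at a base element. If it stays among the base elements, it is a witness in $\mathcal I$. Otherwise it first leaves them at some $e$, for a child $v'$ that is free and non-functional. The rest of the walk witnesses a trigger $N'$ at $e$, and $N'$ holds at $e$ in the cone of $v'$ by Lemma 11(3).

Lemmas 11(2) and 10 give $\mathcal T\models N_y\sqsubseteq N'$ for a token $y$ that was on $e$ before $v'$ was created. By induction $e\in N_y^{\mathcal I}$, so $e\in N'^{\mathcal I}$. Together with the initial part of the walk, this yields a witness in $\mathcal I$. ❑

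A *match* of a pattern is a map into an interpretation that preserves edges and sends each node to an element satisfying its label. Put $\mathcal I_N=\mathcal I_{\mathcal T,\mathcal A_N}$. We give each edge of the tree $\mathcal A_N$ its role as its type, so $\mathcal I_N$ is a tree in which all edges are typed. A match $h$ of a pattern $C$, or of a branch of $C$, in a canonical model is *tight* if:

- (T1) the label in $C$ of each node $u$ in the domain contains all triggers true at $h(u)$;
- (T2) an edge mapped to a typed edge carries a role equivalent to that type;
- (T3) no two edges sharing a node are mapped to the same typed edge.

**Lemma 13.** *Let $C$ be saturated for $(\mathcal A,a)$. Every match of $C$ at $a$ in $\mathcal I_{\mathcal T,\mathcal A}$ is tight. If $(N,K)$ is selected from $C$, every match of $K$ at $\rho$ in $\mathcal I_N$ is tight.*

*Proof.* If (T1) or (T2) fails, the match survives an application of Operation 1 or 2. If (T2) holds and (T3) fails, it survives an application of Operation 3. For $C$, this contradicts saturation. For $K$, we get a modified pattern $K'$ with $\mathcal T\models N\sqsubseteq K'$. Since $N$ labels the node of $C$ at which $K$ is attached, $C$ implies under $\mathcal T$ the result of the same operation on $C$. This again contradicts saturation. ❑

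**Lemma 14.** *Let $\mathcal I$ be a countable model of $\mathcal H_0$, let $C$ be saturated, and let $h$ be a tight match of $C$ or of one of its branches. Let $K$ be a branch in the domain of $h$ whose first edge is mapped from an element $v$ to a free child $v'$ of $v$. Assume $\mathcal I\models N\sqsubseteq K'$ for every pair $(N,K')$ selected from $C$ such that*

- *$K'$ has fewer nodes than $K$, or*
- *$K'=K$ and $v'$ is non-functional.*

*Then every element $e$ of $\mathcal I$ that satisfies all triggers true at $v$ satisfies $K$.*

*Proof.* We use induction on $K$. By (T3), all non-root nodes of $K$ are mapped into the subtree at $v'$.

Suppose $v'$ is non-functional. Then $K$ holds at $v$ in the cone by Lemma 11(3). Lemmas 11(2) and 10 give a trigger $N_y$ true at $v$ with $\mathcal T\models N_y\sqsubseteq K$. By (T1), the pair $(N_y,K)$ is selected. Hence $e\in K^{\mathcal I}$.

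Suppose $v'$ has a functional type $S$, and let $\mathcal J=\mathcal I_{\mathcal T,\mathcal I}$. The element $v'$ receives at least one token $z$ from $v$. Each such $z$ is an $S$-child of a shallow token $y$ on $v$, and $e\in N_y^{\mathcal I}\subseteq C_y^{\mathcal J}$. So $e$ has a unique $S$-successor $e'$ in $\mathcal J$, and it satisfies all these $C_z$. By Lemma 12, $e'$ is an element of $\mathcal I$. By Lemma 11(1), the cone maps to $\mathcal J$ with $v\mapsto e$ and $v'\mapsto e'$.

Consider a walk witnessing a trigger $\exists\tau^-.B$ at $v'$. Either it reaches $v$ while reading $\tau^-$, or it is a witness inside the cone. In the first case, what remains at its first visit to $v$ is a trigger true at $v$, and thus at $e$. In both cases $e'$ satisfies $\exists\tau^-.B$ in $\mathcal J$, and by Lemma 12 in $\mathcal I$.

So $(e,e')$ matches the first edge of $K$ and the label at its end. The branches at that end are mapped to children of $v'$, which are free by Lemma 10(2). They hold at $e'$ by induction. ❑

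**Proof of Lemma 3.** Suppose $t$ rounds have received counterexamples, and let $C_N^0,\dots,C_N^t$ be the successive saturated values of $C_N$. Fix a match of $C_N^t$ at $\rho$ in $\mathcal I_N$. It induces matches of all $C_N^i$, with images $V_N^0\subseteq\dots\subseteq V_N^t$. It also induces a match, with image inside $V_N^i$, of each branch added in round $i$.

The set $O_N=\mathsf{Ind}(\mathcal A_N)\cup\mathsf{core}(\rho)$ has at most $|\mathcal T|+d+2$ elements. So it suffices to show that every round enlarges some $V_N^i\cap O_N$.

Assume that round $i$ does not. Let $\mathcal H$ be its hypothesis and $(\mathcal A,C(a))$ its counterexample after saturation. By Lemma 2, $(\mathcal H,\mathcal A)\not\models C(a)$. Thus $\mathcal I=\mathcal I_{\mathcal H,\mathcal A}$ exists and $a\notin C^{\mathcal I}$.

**Claim.** $\mathcal I\models N\sqsubseteq K$ for every pair $(N,K)$ selected from $C$.

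We use induction on the number of nodes of $K$. Let $e\in N^{\mathcal I}$. As $\mathcal I\models\mathcal H$, the pattern $C_N^{i-1}$ has a match at $e$ in $\mathcal I$. Its match in the tree $\mathcal I_N$ is tight, and therefore injective by (T3). Composing the inverse of the latter with the former gives a map $\pi$ from the subtree $V_N^{i-1}$ to $\mathcal I$ with $\pi(\rho)=e$. By (T1) and (T2), $\pi$ preserves triggers and roles.

Let $h$ be the induced match of $K$, which is tight by Lemma 13. Let $K_0$ be the largest subtree of $K$ that contains the root and is mapped into $O_N$. By assumption $h(K_0)\subseteq V_N^{i-1}$, so $\pi\circ h$ matches $K_0$ in $\mathcal I$.

Consider a branch that leaves $K_0$ at a node $u$. By the definition of $O_N$ and Lemma 10(2), its first edge is mapped to a free child of $h(u)$. Either this branch is smaller than $K$, or it is $K$ itself. In the latter case the child is functional, since it lies outside $\mathsf{core}(\rho)$. In both cases, Lemma 14 and the induction hypothesis show that $\pi(h(u))$ satisfies the branch. This proves the claim.

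Finally, take a match of $C$ at $a$ in $\mathcal I_{\mathcal T,\mathcal A}$. By Lemma 9, this model maps to $\mathcal I_{\mathcal T,\mathcal I}$ with the individuals fixed. By Lemma 12, the triggers true at an individual in $\mathcal I_{\mathcal T,\mathcal A}$ are therefore true at it in $\mathcal I$. Edges between individuals, and concept names outside $\Sigma$, are the same in both models.

So the largest subtree of $C$ that contains the root and is mapped to individuals is matched in $\mathcal I$ as well. The branches leaving it are mapped to free children, and hold in $\mathcal I$ by the claim and Lemma 14. Hence $a\in C^{\mathcal I}$, a contradiction. ❑

## C Proofs for Limits of Polynomial Time Learnability

**Proof of Lemma 4.** Put $q=\sqrt\kappa/(2\ell)$, so $q<\kappa$. While the total query size is at most $q$, the oracle answers membership queries according to $\mathcal G$. It answers equivalence queries by the example $x_\alpha$ from Assumption 2. By Assumption 1 and Lemma 1, the answer to a query of size $p$ is wrong for at most a fraction $(p\ell)^2/\kappa$ of the targets. These fractions sum to at most $(q\ell)^2/\kappa=1/4$.

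Assumption 2 also applies to each $\mathcal T_\sigma$. By Assumption 1, each target is therefore equivalent to at most a fraction $\ell^2/\kappa\le1/4$ of the targets. So two inequivalent targets remain consistent with all answers, and the learner cannot halt before exceeding $q$.

For subsumptions, answer a membership query $\alpha$ as $x_\alpha$, and return $\alpha$ in place of a counterexample $x_\alpha$. ❑

Every model of $\mathcal T_\sigma$ becomes a model of $\mathcal G$ when $P$ is interpreted as $P_\sigma$, by functionality. The same holds for $\mathcal T'_\sigma$ and $\mathcal G'$. So in Lemmas 5 and 7, we need only consider examples not entailed by $\mathcal G$ and $\mathcal G'$, respectively.

**Proof of Lemma 5.** Let $x=(\mathcal A,C(a))$, $\mathcal I=\mathcal I_{\mathcal G,\mathcal A}$ and $a\notin C^{\mathcal I}$. For $w\in\Phi^*$, write $v\cdot w$ for the element reached from $v$ along $w$. By (2), it exists if $v\in M^{\mathcal I}$ and $|w|\le3n$. Call $\sigma$ *exposed* if

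- (a) some $b\in M^{\mathcal I}$ has $b\cdot\sigma\in\mathsf{Ind}(\mathcal A)$ and $b\cdot\sigma\sigma\notin U^{\mathcal I}$; or
- (b) the word of some downward path in $C$ reduces to $\sigma$ or $\sigma^-$ by cancelling factors $RR^-$.

At most $|C|^2$ words satisfy (b). Suppose distinct $\sigma,\sigma'$ satisfy (a) with $b\cdot\sigma=b'\cdot\sigma'$. Then $b\cdot\sigma\sigma=b'\cdot\sigma'\sigma$, which lies in $U^{\mathcal I}$ by (3) and (4), a contradiction. So at most $|\mathsf{Ind}(\mathcal A)|$ words satisfy (a), and at most $|x|^2$ are exposed.

Fix $\sigma=\sigma_1\cdots\sigma_n$ that is not exposed. We extend $\mathcal I$ in three steps to a model $\mathcal J$ of $\mathcal T_\sigma$ with $a\notin C^{\mathcal J}$.

1. Add an element $\omega$ that has all concept names in $\Sigma$ and a loop for each role name in $\Sigma$.
2. For each $b\in M^{\mathcal I}$ with $b\cdot\sigma\sigma\sigma\notin U^{\mathcal I}$, add an $r$-edge and an $s$-edge from $b\cdot\sigma\sigma\sigma$ to $\omega$.
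3. For each $v\in P^{\mathcal I}$, add a copy of the set of words $w\in\Phi^{\le3n}$ that are prefixes or extensions of $\sigma\sigma$, and identify $\sigma\sigma\sigma$ with $v$.
   - Add an $f$-edge from $w$ to $wf$ if $wf$ is in the set, and from $w$ to $\omega$ if it is not and $|w|<2n$.
   - Put the empty word in $M$, and each $w$ in all $Y_i$ with $i\le3n-|w|$.
   - For $1\le i,j\le n$, put the prefix of $\sigma\sigma$ of length $i-1$ in $L_i$, and the prefix of length $i+j-1$ in $V^{\sigma_i}_j$.

Elements of $\mathcal I$ get no new labels, since $P^{\mathcal I}\subseteq Y_0^{\mathcal I}$, and no new $\Phi$-successors. They therefore still satisfy $\mathcal T_0$. The new elements do so by construction. In particular, the last CI in (3) holds because letter $i+n$ of $\sigma\sigma$ is $\sigma_i$, and every other letter leads to $\omega$.

By Step 3, $P^{\mathcal I}\subseteq P_\sigma^{\mathcal J}$. So $A\sqsubseteq P_\sigma$ holds, and the remaining CI of $\mathcal T_\sigma$ holds at the copies of the empty word. It holds on $M^{\mathcal I}$ by Step 2 and (4), and it holds at $\omega$. Thus $\mathcal J\models\mathcal T_\sigma$.

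Let $\mathcal J^-$ be the restriction of $\mathcal J$ to the elements of $\mathcal I$ and the copied words of length at least $2n$. It consists of the individuals with trees attached, and each tree edge carries a single role. It maps homomorphically to $\mathcal I$, with $\mathcal I$ fixed. Indeed, for $v\in P^{\mathcal I}$, (2) provides $v_0\in X^{\mathcal I}$ with $v_0\cdot\sigma=v$. Send each word $\sigma\sigma w$ in the copy for $v$ to $v_0\cdot w$. The new elements among these have only labels $Y_i$, which are preserved.

Suppose $C$ has a match at $a$ in $\mathcal J$. As $a\notin C^{\mathcal I}$, the match leaves $\mathcal J^-$. So some path from the root of $C$ is mapped to a walk inside $\mathcal J^-$ that ends at an element $e$ with a neighbour outside. There are two possibilities.

- The element $e$ is a copy of $\sigma\sigma$. Then the last $n$ edges of the tree path to $e$ read $\sigma^-$.
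- We have $e=b\cdot\sigma\sigma\sigma$ as in Step 2. Since $U$ propagates along $\Phi$, neither $b$ nor $b\cdot\sigma\sigma$ is in $U^{\mathcal I}$. In $\mathcal G$ only $U$ produces $M$, so $b$ is an individual. As (a) fails, $b\cdot\sigma$ is not. A walk along role names keeps descending once it has stepped to a child. Hence the last $n$ edges of the tree path to $e$ read $\sigma$.

Consider the walk from its last visit to the element $n$ edges above $e$. From there it runs in a tree, so its word reduces to $\sigma^-$ or $\sigma$. This gives (b), a contradiction. ❑

The next lemma is used for both Lemma 6 and Lemma 8.

**Lemma 15.** *Let $\mathcal H$ be a Horn TBox with no RIs between distinct roles, in which $r,s$ are not functional. Suppose $|\mathcal H|<2^m$ and $\mathcal H\models A\sqsubseteq\exists w.\top$ for all $w\in\{r,s\}^{m+1}$. Then there are a left-hand side $\beta$ of $\mathcal H$, a functional word $\tau$, letters $t,t'\in\{r,s\}$ and a word $w'\in\{r,s\}^*$ with $0<|w'|<m$ such that*

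$$\mathcal H\models A\sqsubseteq\exists w'\tau^-.\beta\qquad\text{and}\qquad\mathcal H\models\beta\sqsubseteq\exists\tau tt'.\top.$$

*Proof.* For each $w\in\{r,s\}^m$, choose a walk $a=v_0,\dots,v_{m+1}$ reading $wr$ in $\mathcal I_{\mathcal H,\{A(a)\}}$. Every step leads to a non-functional child, so different words give different elements $v_m$. By Lemma 10(3), one of these is outside $\mathsf{core}(a)$. On its walk, some $v_{i+1}$ with $1\le i<m$ is free. Let $w'$ consist of the first $i$ letters of the walk, and $tt'$ of the next two. Apply Lemma 11(2) to $v_{i+1}$ and $\exists tt'.\top$, and then Lemma 10(1). ❑

**Proof of Lemma 6.** We first record a property of $\mathcal G$.

**Claim.** Let $B$ be basic and $\tau\in\Phi^*$.

- (i) If $|\tau|>3n$ and $\mathcal G\models B\sqsubseteq\exists\tau.\top$, then $\mathcal G\models B\sqsubseteq\exists\tau.U$.
- (ii) If $\mathcal G\models B\sqsubseteq\exists\tau tt'.\top$ with $t,t'\in\{r,s\}$, then $\mathcal G\models B\sqsubseteq\exists\tau.A$.

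Consider $\mathcal I_{\mathcal G,\mathcal A_B}$. If $B$ is not a concept name in $\Sigma$, no rule applies and both premises are false. If $B\in\{A,X\}$, only (1) and (2) apply. Then $\Phi$-paths from $\rho$ have length at most $3n$, and $\rho\cdot\tau$ has an $r$- or $s$-successor only if $\tau$ is empty and $B=A$.

For the other names in $\Sigma$, both conclusions hold if $\rho\cdot\tau$ is in $U$. If it exists and is not in $U$, then no element on the path to it is in $U$. Only names among $M,Y_i,L_i,V^f_j$ then occur on that path. They sustain a path for at most $3n$ steps and create no $r$- or $s$-edges, so both premises are false. This proves the claim.

Put $m=\lceil n\log_2k\rceil$. A *test* is an RI, a functionality assertion, or a CI $B\sqsubseteq\exists w.B'$, where $B$ is basic, $B'$ is basic or $\top$, and $|w|\le m+3n+2$. Suppose $\mathcal H$ agrees with $\mathcal G$ on all tests. Then it has no RIs between distinct roles, its functional roles are those in $\Phi$, and Lemma 15 applies. The resulting $\beta$ is a basic concept $B$.

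We show $\mathcal H\models B\sqsubseteq\exists\tau.A$. If $|\tau|\le3n$, this follows from (ii), whose premise and conclusion are tests. Otherwise let $\tau'$ be the prefix of $\tau$ of length $3n+1$. In the same way, (i) gives $\mathcal H\models B\sqsubseteq\exists\tau'.U$. The tests $U\sqsubseteq\exists f.U$ and $U\sqsubseteq A$ then give $\mathcal H\models B\sqsubseteq\exists\tau.A$.

Since $\mathcal H\models A\sqsubseteq\exists w'\tau^-.B$ and $\tau$ is functional, $\mathcal H$ entails the test $A\sqsubseteq\exists w'.A$. But $\mathcal G$ does not: in $\mathcal I_{\mathcal G,\{A(a)\}}$, only $a$ is in $A$, and $w'$ leads away from $a$. ❑

**Proof of Lemma 7.** Let $x=(\mathcal A,C(a))$, $\mathcal I=\mathcal I_{\mathcal G',\mathcal A}$ and $a\notin C^{\mathcal I}$. Call $\sigma$ *exposed* if

- (a) some individual outside $U^{\mathcal I}$ satisfies $M_\sigma$ in $\mathcal I$; or
- (b) the label of some node of $C$ consists of conjuncts of $M_\sigma$ and meets every row.

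An individual outside $U^{\mathcal I}$ is outside some $W_i^{\mathcal I}$. It then has at most one of $E^0_{ij},E^1_{ij}$ for each $j$, so satisfying $M_\sigma$ determines row $i$ of $\sigma$. A node as in (b) also determines at least $n$ entries. Hence at most a fraction $|x|/2^n$ of the matrices are exposed.

Let $\sigma$ not be exposed. Call the child that the last CI in (5) creates for $i$ the *$i$-th decoy* of its parent. It has all names in the other rows and none in row $i$. Decoys are the only elements outside $U^{\mathcal I}\cup\mathsf{Ind}(\mathcal A)$ that have names from any row. Since (a) fails, $M_\sigma^{\mathcal I}\subseteq U^{\mathcal I}$.

Obtain $\mathcal J$ by giving each $v\in P^{\mathcal I}$ a new $f$-predecessor $p_v$, labelled exactly by the conjuncts of $M_\sigma$. The elements $p_v$ satisfy no left-hand side of $\mathcal T'_0$, and $P^{\mathcal I}\subseteq P_\sigma^{\mathcal J}$. The CI for $M_\sigma$ holds at $p_v$ by (1), and on $U^{\mathcal I}$ by (4). So $\mathcal J\models\mathcal T'_\sigma$.

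Suppose $C$ has a match at $a$ in $\mathcal J$. If a node is mapped to $p_v$, all its neighbours are mapped to $v$. Since (b) fails, its label misses some row $i$, so it can be mapped to the $i$-th decoy of $v$ instead. Doing this for all such nodes gives a match in $\mathcal I$, a contradiction. ❑

**Proof of Lemma 8.** Now a *test* is an RI, a functionality assertion, or a CI $\beta\sqsubseteq\exists w.\beta'$ with $|w|\le n+3$. Here $\beta,\beta'$ are conjunctions of at most $2|\Sigma|$ basic concepts, and $\beta'$ may be $\top$. Tests have size $O(n^2)$.

Suppose $\mathcal H$ agrees with $\mathcal G'$ on all tests. Then it has no RIs between distinct roles, and $f$ is its only functional role. Lemma 15 applies with $m=n$ and yields $\beta$, $w'$, $t$, $t'$ and $\tau=f^j$.

The model $\mathcal I_{\mathcal G',\{A(a)\}}$ is the binary $\{r,s\}$-tree with $n$ decoys attached as leaves to each node. So $\mathcal G'$ does not entail the test $A\sqsubseteq\exists w'f^-f^-.\top$, and therefore $j\le1$. For each conjunct $B$ of $\beta$, the test $A\sqsubseteq\exists w'\tau^-.B$ shows that $B$ is over $\Sigma$. After removing repetitions, $\beta$ thus has at most $2|\Sigma|$ conjuncts. Both CIs in Lemma 15 are then tests, and $\mathcal G'$ entails them.

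By the first CI, either $X$ is the only possible concept name in $\beta$, or all concept names in $\beta$ hold at one decoy. In both cases, none of $A,P,U$ has an instance in $\mathcal I_{\mathcal G',\mathcal A_\beta}$, so no $r$- or $s$-edge is created. As $\mathcal A_\beta$ is a star with centre $\rho$, no walk from $\rho$ reads $\tau tt'$. This contradicts the second CI. ❑
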